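# A phase transition for gossip and broadcast hard thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip hard thresholding (GHT) and broadcast hard thresholding (BHT) estimate a $k$-sparse signal in $\mathbb R^n$ over a network while exchanging only $k$-sparse vectors. They were introduced without a convergence proof. We determine when they converge for $N$ agents with $m$ Gaussian measurements each, on any connected graph with self-loops, in the undersampled regime where $k$ exceeds a constant times $m(m+\log n)$.**

**Let $m/\log n\to\alpha<\infty$, $k=n^{\beta+o(1)}$ with $\beta<1$, and $N=n^{\gamma+o(1)}$. Put $I(\alpha)=1-\frac\alpha2-\frac\alpha2\log\frac2\alpha$ for $\alpha<2$, and $I(\alpha)=0$ otherwise. If $\gamma>\max\{\beta,I(\alpha)\}$, then with high probability, for all sufficiently small constant step sizes, both algorithms recover every $k$-sparse signal from every $k$-sparse initialization. Convergence is almost sure and linear, up to an error proportional to the noise. If $\gamma<\max\{\beta,I(\alpha)\}$, then with high probability they fail for some signal and initialization, at every step size up to $1/(2\max_v\|A_v\|^2)$, where $A_v$ is the sensing matrix of agent $v$. In the same regime, $2\log n$ measurements per agent and $O(k\log n)$ agents suffice, and the constant 2 is sharp when $k$ and $N$ are $n^{o(1)}$. The admissible step size and the rate are not explicit, and no efficient time bound is claimed.**

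***Index Terms*—Compressed sensing, gossip algorithms, hard thresholding, phase transitions, random polytopes.**

## I. Introduction

In distributed compressed sensing, no single agent has enough data to recover the signal, and communication is expensive. Ravazzi, Fosson, and Magli [1] proposed two economical versions of iterative hard thresholding (IHT, [2]) for this setting, called GHT and BHT. An agent averages its estimate with that of a neighbor, takes a gradient step on its own data, and keeps the $k$ largest entries. No gradient is ever transmitted.

In the experiments of [1], both methods found the true signal even when no agent could do so alone. The theory in [1] describes only their fixed points. It leaves open whether the iterates converge, and whether their time averages converge under noise.

We answer these questions for Gaussian measurements when $k$ is at least a constant times $m(m+\log n)$. In this regime an agent could not recover the signal even if it knew the support. Our results hold on every connected graph with self-loops.

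- **Obstruction (Theorem 1).** The columns of an agent's matrix, together with their negatives, span a polytope. A coordinate whose column lies deep inside the polytope of every agent can never be selected, however many measurements the network holds in total.
- **Convergence (Theorem 2).** Suppose that $k\le n/20$, that there are at least a constant times $k\log n$ agents, and that each column is a vertex for at least a constant times $m\log n$ agents on average. Then, with high probability and for small step sizes, both algorithms converge globally and linearly, and are robust to noise.
- **Phase diagram (Corollaries 1 and 2).** For $m=O(\log n)$, the two theorems identify the exact exponent of the number of agents needed to recover all signals from all initializations.
- **Ergodicity (Corollary 3).** Under the hypotheses of Theorem 2, time averages converge when the signal has exactly $k$ nonzero entries and the noise is small relative to the smallest one.

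The mechanism is not descent. Centralized IHT with a small step has a stable fixed point at every restricted least-squares solution with $k$ nonzero entries, whether or not its support is correct. We instead treat the order of activations as a control. We show that a suitable order can exchange any spurious coordinate for a missing one, and random activation eventually produces such an order. Because the proof waits for these rare events, it gives no practical bound on the running time.

Section II sets up the model. Section III recalls the algorithms and discusses earlier work. Section IV contains the results, and Section V lists what remains open. The proof of Theorem 2 is in the Appendix.

We write $\Sigma_k$ for the set of vectors with at most $k$ nonzero entries. The map $\sigma_k$ keeps the $k$ entries of largest modulus, breaking ties by index. The vector $x_S$ equals $x$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of such vectors. Norms are Euclidean or spectral, except that a network state $X=(x_1,\dots,x_N)$ has norm $\|X\|=\max_v\|x_v\|$. Logarithms are natural.

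## II. Compressed sensing in multi-agent systems

Agent $v\in\{1,\dots,N\}$ holds
$$y_v=A_vx^\star+\xi_v,\qquad A_v\in\mathbb R^{m\times n},\quad x^\star\in\Sigma_k .$$
We write $A,y,\xi$ for the stacked data. The negative gradient of the local least-squares loss is
$$g_v(x)=A_v^T(y_v-A_vx).$$

**Assumption 1.** The entries of $A$ are independent standard Gaussians.

Any other common variance only rescales the step size. The noise $\xi$ is arbitrary.

**Assumption 2.** The communication graph is undirected and connected. As in [1], every agent is its own neighbor.

**Definition 1.** For independent standard Gaussian vectors $a_0,\dots,a_n\in\mathbb R^m$, let
$$\pi_m(n)=\mathbb P\big[a_0\notin\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}\big].$$

The function $\pi_m$ is nonincreasing. The longest of the $n+1$ vectors lies outside the symmetric hull of the others, so $\pi_m(n)\ge1/(n+1)$. Set
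$$I(\alpha)=1-\frac\alpha2-\frac\alpha2\log\frac2\alpha\quad(0<\alpha<2),\qquad I(0)=1,\qquad I(\alpha)=0\quad(\alpha\ge2).$$
The next estimate is a form of the known threshold for random polytopes [8], [9].

**Lemma 1.** *For $n\ge4$, $\pi_m(n)\ge\frac12\mathbb P[\chi^2_m\ge2\log n]$. If $m/\log n\to\alpha<\infty$, then $\pi_m(n)=n^{-I(\alpha)+o(1)}$.*

*Proof.* Given $a_0$, with probability at least $1/2$ all the numbers $|\langle a_l,a_0\rangle|/\|a_0\|$ are below $\sqrt{2\log n}$. If also $\|a_0\|^2\ge2\log n$, then $a_0$ is outside the hull. This proves the first claim.

Fix $b<b'<2$. An $n^{-2}$-net of the unit sphere has $e^{O(\log^2n)}$ points. For each net point $\theta$,
$$\mathbb P\Big[\max_l|\langle a_l,\theta\rangle|\le\sqrt{b'\log n}\Big]\le\exp\big(-n^{1-b'/2-o(1)}\big).$$
Also $\max_l\|a_l\|\le n$, except with superpolynomially small probability. Outside these events the hull contains the ball of radius $\sqrt{b\log n}$. Hence $\pi_m(n)\le\mathbb P[\chi_m^2\ge b\log n]+n^{-\omega(1)}$.

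For $b>\alpha$, the Chernoff bound and Stirling's formula give $\mathbb P[\chi_m^2\ge b\log n]=n^{-J+o(1)}$, where $J=\frac{b-\alpha}2-\frac\alpha2\log\frac b\alpha$. For $b\le\alpha$ this probability is $n^{-o(1)}$. Use $b=2$ in the lower bound and let $b\uparrow2$ in the upper bound. □

## III. Randomized hard thresholding

### A. The algorithms

Agent $v$ stores $x_v\in\Sigma_k$. We say that $v$ *updates from* $w$ when it performs
$$x_v\leftarrow\sigma_k(z),\qquad z=\tfrac12(x_v+x_w)+\tau g_v(x_v).\tag{1}$$

- In **GHT**, an activation is an ordered pair of neighbors $(v,w)$, and $v$ updates from $w$.
- In **BHT**, an activation is an agent $w$, and all its neighbors, including $w$ itself, update from $w$ simultaneously.

In both algorithms, some activation makes $v$ perform the *local step* $x_v\leftarrow\sigma_k(x_v+\tau g_v(x_v))$. All statements below apply to both algorithms.

### B. Selection model and step size

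**Assumption 3.** Activations are independent and identically distributed, and each possible activation has positive probability.

Unless stated otherwise, the step size satisfies
$$0<\tau\max_v\|A_v\|^2\le\tfrac12 .\tag{2}$$
The error at time $t$ is $e(t)=\max_v\|x_v(t)-x^\star\|$.

### C. Relation to prior literature

Patterson, Eldar, and Keidar [3] reproduce or approximate centralized IHT by aggregating gradients of length $n$. Other methods exchange only estimates:

- Zaki et al. [4] prove convergence of distributed hard thresholding pursuit when every $A_v$ has restricted isometry constant $\delta_{3k}<1/3$. This needs $m$ of order at least $k\log(n/k)$.
- Mukhopadhyay and Chakraborty [5] treat deterministic and randomized diffusion under conditions on the restricted curvature of the individual losses.

The related analysis of stochastic IHT on one machine [6] requires a restricted condition number close to one. These works prove a contraction at each step and obtain explicit rates. We obtain no explicit rate, but we allow $m$ to be logarithmic in $n$ and much smaller than $k$.

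We use several known ideas. Deducing the behavior of a Markov chain from an associated control system is classical [11]. Lemma 2 goes back to Aharoni, Duchet, and Wajnryb [10]. The thresholding estimate in Lemma 4 is of the kind used in [12]. The last step of Corollary 3 is the argument for random affine dynamics used in [7].

## IV. Theoretical results

### A. Stability

**Lemma 2.** *Fix finitely many unit vectors $q_l$. There is a constant $C$ such that every composition $P$ of orthogonal projections onto hyperplanes $\{\langle q_l,x\rangle=b_l\}$ satisfies $\|P(x)\|\le\|x\|+C\max_l|b_l|$.*

*Proof.* The linear part of $P$ is nonexpansive, so it suffices to bound $\|P(0)\|$ when $\max_l|b_l|\le1$. Let $V$ be the span of the normals used in $P$, and call $r=\dim V$ the rank of $P$. We show by induction on $r$ that $\|P(0)\|\le C_r$ and that the linear part has norm at most some $\rho_r<1$ on $V$. The case $r=0$ is trivial.

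Cut the composition into consecutive minimal blocks of rank $r$ and a remainder of smaller rank. Each block consists of a composition of rank $r-1$, with span $V'$, followed by a projection with normal $q\notin V'$.

Write a unit vector of $V$ as $x'+x''$, with $x'\in V'$ and $x''\perp V'$. The linear part of the block reduces its squared norm by at least
$$(1-\rho_{r-1}^2)\|x'\|^2+\big(\operatorname{dist}(q,V')\|x''\|-\|x'\|\big)_+^2 .$$
There are finitely many pairs $(q,V')$, so this quantity has a positive lower bound. That gives $\rho_r$. A block maps $0$ to a point of $V$ of norm at most $C_{r-1}+1$. We may therefore take $C_r=(C_{r-1}+1)/(1-\rho_r)+C_{r-1}$. □

**Proposition 1.** *There is $C_*\ge1$, depending only on $A$ and $k$, such that the following hold under (2), for every graph and every activation sequence.*

*(a) $\|X(t)\|\le\|X(0)\|+C_*\|y\|$. This remains true if each $\sigma_k$ in (1) is replaced by an arbitrary coordinate projection.*

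*(b) Every estimate, and every vector $z$ formed in (1), is within $C_*(e(0)+\|\xi\|)$ of $x^\star$.*

*Proof.* (a) Write $z=\frac12x_w+\frac12(x_v+2\tau g_v(x_v))$. By the singular value decomposition of $A_v$, the map $x\mapsto x+2\tau g_v(x)$ is a composition of maps $(1-\lambda)\mathrm{Id}+\lambda P$. Here $\lambda\in[0,1]$ by (2), and $P$ projects onto a hyperplane normal to a right singular vector, with offset $O(\|y\|)$. A coordinate projection is also a composition of hyperplane projections.

All these maps are affine. Hence $x_v(t)$ is a convex combination of compositions of hyperplane projections applied to the initial vectors. Apply Lemma 2.

(b) Let $a=e(0)+\|\xi\|$. If $a=0$, the state is fixed. Otherwise put $\Lambda_j=K^ja$, with $K>1$ chosen below. For some $0\le j\le k$, no entry of $x^\star$ has modulus in $(\Lambda_j,\Lambda_{j+1}]$. Let $H=\{l:|x^\star_l|>\Lambda_{j+1}\}$.

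As long as every thresholding retains $H$, the vectors $x_v-x_H^\star$ follow the recursion in (a) with data $A(x^\star-x^\star_H)+\xi$. Thus all estimates, and the next vectors $z$, are within $C_1\Lambda_j$ of $x_H^\star$, where $C_1$ does not depend on $K$.

Take $K=2C_1+1$. The entries of $z$ on $H$ then exceed all others in modulus, so $H$ is retained again. By induction the error is always at most $(C_1+\sqrt k)K^ka$. Enlarge $C_*$ accordingly. □

### B. A geometric obstruction

**Theorem 1.** *Let Assumption 1 hold and let $k\le n/4$.*

*(a) With probability at least $1-3N\pi_m(\lfloor n/4\rfloor)$, there are $x^\star\in\Sigma_k$ and an initial state for which a nonzero coordinate of $x^\star$ stays zero in every estimate forever. This holds with $\xi=0$, for every graph, every activation sequence, and every $\tau$ satisfying (2).*

*(b) Fix a coordinate $i$ and let $X(0)=0$. With probability at least $1-3kN\pi_m(\lfloor(n-1)/3k\rfloor)$, coordinate $i$ stays zero in every estimate forever. This holds for every $y$, every graph, every activation sequence, and every $\tau>0$.*

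*Proof.* Say that a group of coordinates *hides* $i$ at agent $v$ if column $i$ of $A_v$ lies in the interior of the symmetric convex hull of the group's columns. For a group of size $n'$ not containing $i$, this fails with probability $\pi_m(n')$.

Suppose that $x_v$ and $x_w$ vanish at $i$ and on a group that hides $i$ at $v$. On these coordinates, $z$ equals $\tau A_v^Tr$, where $r=y_v-A_vx_v$. So either $r=0$ and $z_i=0$, or some $l$ in the group has $|z_l|>|z_i|$.

(b) Split off $3k$ disjoint groups of size $\lfloor(n-1)/3k\rfloor$ from the coordinates other than $i$. With the stated probability, all of them hide $i$ at all agents. At least $k$ groups avoid the supports of both $x_v$ and $x_w$. Hence $\sigma_k(z)_i=0$, and the claim follows by induction.

(a) Let $H=\{1,\dots,k-1\}$ and $i=k$. Choose three disjoint groups of size $\lfloor n/4\rfloor$ among the other coordinates. With the stated probability, all three hide $i$ at all agents.

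Let $x^\star$ equal $1$ on $H$, equal $\eta$ at $i$, and vanish elsewhere. Start every agent at $x^\star_H$. For $0<\eta<1/(2C_*+1)$, Proposition 1(b) shows that $H$ always carries the $k-1$ largest entries of $z$. Each estimate therefore has at most one further nonzero entry, so some group avoids both supports in (1). Again $\sigma_k(z)_i=0$ by induction. □

### C. Convergence of GHT and BHT

Our main result shows that this obstruction is essentially the only one.

**Theorem 2 (Global convergence).** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, and suppose that*
$$C_0m(m+\log n)\le k\le\frac n{20},\qquad N\ge C_0k\log n,\qquad N\pi_m(n)\ge C_0m\log n .\tag{3}$$
*Then, with probability at least $1-1/n$, there are $\tau_0>0$ and $C<\infty$, depending only on $A$ and $k$, such that the following holds.*

*For every network satisfying Assumptions 2 and 3 and every $\tau\le\tau_0$, there is $\lambda<1$ with*
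$$\mathbb E\,\sup_{s\ge t}\big(e(s)-C\|\xi\|\big)_+\le C\lambda^te(0)\qquad\text{for all }t\ge0.\tag{4}$$
*The expectation is over the activations. The bound holds for every $x^\star\in\Sigma_k$, every $\xi$, and every $X(0)\in\Sigma_k^N$.*

In particular, $\limsup_te(t)\le C\|\xi\|$ almost surely. If $\xi=0$, every estimate converges to $x^\star$ almost surely and exponentially fast. A signal that is only approximately sparse is covered by moving its tail into $\xi$.

Say that *global recovery* holds if, for $\xi=0$, we have $e(t)\to0$ almost surely for every $x^\star\in\Sigma_k$ and every $X(0)\in\Sigma_k^N$.

**Corollary 1 (Phase diagram).** *Let Assumptions 1–3 hold and let $k\ge C_0m(m+\log n)$. Suppose that*
$$\frac m{\log n}\to\alpha<\infty,\qquad\frac{\log k}{\log n}\to\beta<1,\qquad\frac{\log N}{\log n}\to\gamma .$$
*The following hold with probability tending to one.*

*(a) If $\gamma>\max\{\beta,I(\alpha)\}$, global recovery holds for all sufficiently small $\tau$.*

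*(b) If $\gamma<\max\{\beta,I(\alpha)\}$, global recovery fails for every $\tau$ satisfying (2).*

*Proof.* In case (a), Lemma 1 gives (3). If $\gamma<I(\alpha)$, apply Theorem 1(a) and Lemma 1. If $\gamma<\beta$, then $mN<k$, so some nonzero $x^\star\in\Sigma_k$ has $Ax^\star=0$. For this signal the zero state is fixed. □

**Corollary 2 (Threshold per agent).** *Let Assumptions 1–3 hold, with $C_0m(m+\log n)\le k\le n/20$ and $N\ge C_0k\log n$.*

*(a) If $m\ge2\log n$, the conclusion of Theorem 2 holds.*

*(b) Suppose that $k$ and $N$ are $n^{o(1)}$ and that $m\le(2-\epsilon)\log n$ for a fixed $\epsilon>0$. Fix any nonzero signal. With probability tending to one, the algorithms started at zero do not converge to it for any step size.*

*Proof.* In (a), Lemma 1 bounds $\pi_m(n)$ below by an absolute constant. Since $k/m\ge C_0$ and $C_0$ is large, the last inequality in (3) follows. For (b), apply Theorem 1(b) to a nonzero coordinate of the signal, and use Lemma 1 along subsequences on which $m/\log n$ converges. □

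### D. Time averages in the noisy case

The smoothing procedure of [1] averages an agent's estimates over the activations in which it takes part.

**Corollary 3.** *In the setting of Theorem 2, suppose that $x^\star$ has exactly $k$ nonzero entries, each of modulus greater than $2C_*(C+1)\|\xi\|$. Then, almost surely, every estimate eventually has the support of $x^\star$. The time average of $x_v$, taken over all times or as in [1], converges almost surely to $x^\star+L_v\xi$. For each type of average, the matrix $L_v$ is independent of $\xi$ and of the initial state.*

*Proof.* By (4) and Proposition 1(b), thresholding eventually always selects $S^\star=\operatorname{supp}x^\star$. From then on, the vector $Y$ of errors obeys
$$Y(t+1)=M_tY(t)+B_t\xi,$$
where the pairs $(M_t,B_t)$ are i.i.d. with finitely many values.

With $\xi=0$ and a small initial error supported on $S^\star$, this recursion holds at all times, by Proposition 1(b). Thus (4) gives $\mathbb E\|M_{t-1}\cdots M_0\|=O(\lambda^t)$.

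Extend the activations to negative times and set
$$\bar Y(t)=\sum_{s<t}M_{t-1}\cdots M_{s+1}B_s\xi .$$
This is an integrable, stationary, ergodic solution, and it is linear in $\xi$. Moreover $Y(t)-\bar Y(t)\to0$ almost surely. Birkhoff's theorem gives the limit of the ordinary average. The average in [1] is a ratio of two Birkhoff averages. □

## V. Concluding remarks

For Gaussian data in the undersampled regime, convergence of GHT and BHT with small steps is governed by the local polytopes and by the number of agents. The topology does not affect whether they converge.

Three questions remain open. First, we have no explicit value of $\tau_0$, and the proof gives only a bound of the form $1-\lambda\ge e^{-K/\tau}$ with a nonexplicit $K$. Second, at $m\approx2\log n$ we use $O(k\log^2n)$ measurements in total, and we do not know whether fewer suffice. Third, condition (3) excludes $m$ comparable to $k$, which is the range simulated in [1].

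## Appendix

We first isolate three properties of the matrices. We then show deterministically that they allow the network to be steered to the signal, and finally prove Theorem 2.

### A. Three properties of Gaussian matrices

**(H1)** For all orthonormal $u,u'$ whose supports have a union of size at most $2k$, some agent satisfies
$$\langle A_vu',A_vu\rangle\ge\frac{\|A_vu\|^2}{2\sqrt m}>0 .$$

**(H2)** Let $u\in\Sigma_{2k}$ be a unit vector, let $|T|=k-1$, and let $j\notin T$ with $u_j\ne0$. For some agent, the vector $h=A_v^TA_vu$ satisfies:

- its entries are nonzero and have distinct moduli;
- $h_ju_j>0$;
- $h_iu_i\ge0$, where $i$ maximizes $|h_l|$ over $l\notin T\cup\{j\}$.

**(H3)** Let $u\in\Sigma_k$ be a unit vector, let $|T|=k-1$, and let $i,j\notin T$ be distinct. Prescribe signs $s_l$ for $l\in T\cup\{i,j\}$. There are an agent $v$ and a vector $d\in\mathbb R^T$ such that:

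- $s_ld_l>0$ for $l\in T$, and $\|d\|\le1/(4\sqrt m)$;
- $h=A_v^TA_v(u-d)$ has no zero entry;
- $s_ih_i>|h_l|$ for all $l\ne i$, and $s_jh_j<0$.

**Lemma 3.** *Under (3), with $C_0$ large enough, (H1)–(H3) hold with probability at least $1-1/n$.*

*Proof.* Each property asks for the existence of an agent, so we may discard agents. Since $\pi_m(n)\ge1/(n+1)$, we can do so while preserving (3) and ensuring $N\le n^3$.

*1) One agent and fixed vectors.* In (H1), $\langle A_vu',A_vu\rangle=\|A_vu\|Z$, where $Z$ is standard Gaussian and independent of $A_vu$. The event $\{Z\ge1,\ \|A_vu\|\le2\sqrt m\}$ has probability greater than $1/10$ and implies the required inequality.

In (H2), put $r=A_vu$. We can write
$$h/\|r\|=\zeta+\kappa u,\qquad\kappa=\|r\|-\langle u,\zeta\rangle,$$
where $\zeta$ is a standard Gaussian vector independent of $r$. Consider three events:

- $\kappa\ge0$, which fails with probability at most $1/4$;
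- $\zeta_ju_j>0$, which fails with probability $1/2$;
- the largest $|\zeta_l|$ over $l\notin T\cup\{j\}$ occurs at an index $l_0$ with $u_{l_0}=0$, which fails with probability at most $2k/(n-k)\le2/19$.

All three hold with probability greater than $1/10$. They imply $h_ju_j>0$. They also imply that any $l\notin T\cup\{j\}$ with $h_lu_l<0$ satisfies
$$|h_l|\le\|r\||\zeta_l|<\|r\||\zeta_{l_0}|=|h_{l_0}|,$$
so such an $l$ is not the maximizer. Finally, the entries of $h$ are almost surely nonzero with distinct moduli, since $h_l$ and $h_l\pm h_{l'}$ are nonzero polynomials in $A_v$.

*2) Uniformity in (H1) and (H2).* We use two standard facts.

- Suppose that a semialgebraic family of events cuts at most $\Pi$ subsets from any $2N$ points, where $N\ge80$. The probability that some member of probability at least $1/10$ contains none of $N$ independent samples is at most $2\Pi\,2^{-N/20}$ [13].
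- A family of $L$ polynomials of degree at most two in $D\le L$ real variables realizes at most $(cL)^D$ sign vectors, where $c$ is absolute [14].

There are $n^{O(k)}$ choices of the supports, of $T$, and of $j$. For each choice and each matrix, the event in question is determined by the signs of $O(n^2)$ polynomials of degree at most two in at most $4k$ parameters. Thus $\Pi=n^{O(k)}$. Since $N\ge C_0k\log n$, (H1) and (H2) each fail with probability at most $n^{-2}$.

*3) Property (H3).* Let $G=\lfloor C_0m\log n/12\rfloor$. We prove three statements, each failing with probability at most $n^{-2}$.

(i) *For all $i,j,s_i,s_j$, at least $3G$ agents have a vector $r$ such that $h=A_v^Tr$ satisfies the last two conditions of (H3).*

With probability at least $\pi_m(n)$, column $i$ lies outside the symmetric hull of the other columns. In that case a nonempty open cone of vectors $r$ gives $s_ih_i>|h_l|$ for all $l\neq i$. We can choose $r$ in this cone so that $h$ has no zero entry.

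Changing the sign of column $j$ preserves the distribution and reverses $h_j$. So each agent qualifies with probability at least $\pi_m(n)/2$. By the Chernoff bound, at least $N\pi_m(n)/4\ge3G$ agents qualify, except with total probability $4n^2e^{-N\pi_m(n)/16}$.

(ii) *For all $T$ and all signs on $T$, fewer than $G$ agents violate the inclusion*
$$\{A_vd:\ d\in\mathbb R^T,\ s_ld_l\ge0,\ \|d\|\le1\}\ \supset\ \{r:\|r\|\le\sqrt k/4\}.\tag{5}$$

The support function of the left side is $\theta\mapsto\|(W^T\theta)_+\|$, where $W$ is an $m\times(k-1)$ standard Gaussian matrix. For fixed unit $\theta$, it is at least $\sqrt k/2$ except with probability $e^{-ck}$. Also $\|W\|\le3\sqrt k$ except with probability $e^{-ck}$.

A $1/12$-net of the sphere has at most $25^m$ points, and $k\ge C_0m$. So one agent violates (5) with probability at most $e^{-c'k}$, for an absolute $c'>0$. The union bound $(2n)^kN^Ge^{-c'kG}$ proves (ii).

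(iii) *For every unit $u\in\Sigma_k$, fewer than $G$ agents have $\|A_vu\|>\frac1{32}\sqrt{k/m}$.*

A standard Gaussian $Gm\times k$ matrix has norm at most $\sqrt{Gm}+\sqrt k+t$, except with probability $e^{-t^2/2}$. Take $t^2=(2k+4+6G)\log n$. A union bound shows that every submatrix formed from $G$ agents and $k$ columns has squared norm at most
$$3Gm+18G\log n+21k\log n .$$
By (3), this is less than $Gk/(1024m)$, which proves (iii).

Now choose an agent that qualifies in (i) and is not exceptional in (ii) or (iii). Scale its vector $r$ so that $\|r\|<\frac1{32}\sqrt{k/m}$. By (5), there is $d$ with $s_ld_l\ge0$, $A_vd=A_vu-r$, and $\|d\|<1/(4\sqrt m)$. Then $A_v^TA_v(u-d)=A_v^Tr$. A small perturbation of $d$ makes its signs strict and preserves the other conditions. □

### B. Steering the network

Assume (H1)–(H3) and fix the graph. A *word* is a finite sequence of activations. Fix $B,\epsilon>0$ and a signal $x^\star\in\Sigma_k$ with $\|x^\star\|_\infty\le B$. Put
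$$\bar g_v(x)=A_v^TA_v(x^\star-x).$$

We consider data with $\|y-Ax^\star\|\le1$ and step sizes $\tau\le1$ satisfying (2). In this subsection, a *state* means one that can be reached, with the given $y$ and $\tau$, from an element of $\Sigma_k^N$ of norm at most $\sqrt kB+1$. By Proposition 1(a), all such states and their local gradients are bounded uniformly in $y$ and $\tau$.

**Definition 2.** A vector $x\in\Sigma_k$ is *good* if there are $\delta,K>0$ with the following property. Whenever $\tau\le\delta$, $\|y-Ax^\star\|\le\delta$, and some agent holds a vector within $\delta$ of $x$, a word of length at most $K/\tau$ brings every agent within $\epsilon$ of $x^\star$.

The good vectors form an open subset of $\Sigma_k$. On a compact set of good vectors, $\delta$ and $K$ can be chosen uniformly.

**Lemma 4 (Copying).** *For every $\eta>0$, there is an integer $L$ such that the following holds for all sufficiently small $\tau$. From any state and for any agent, a word of length at most $L$ brings all estimates within $\eta$ of that agent's initial estimate.*

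*Proof.* For $x\in\Sigma_k$ and any $z$,
$$\|\sigma_k(z)-x\|\le\sqrt3\,\|z-x\|.\tag{6}$$
To see this, let $S$ be the selected set and let $T\supset\operatorname{supp}x$ have size $k$. Then $\|z_{T\setminus S}\|\le\|z_{S\setminus T}\|=\|(z-x)_{S\setminus T}\|$, so $\|x_{T\setminus S}\|\le\sqrt2\|z-x\|$. Now use $\|\sigma_k(z)-x\|^2=\|(z-x)_S\|^2+\|x_{T\setminus S}\|^2$.

By (6), when $v$ updates from $w$, its distance to the current $x_w$ becomes at most
$$\tfrac{\sqrt3}2\|x_v-x_w\|+O(\tau).$$
In the same activation, $x_w$ moves by $O(\tau)$ or not at all.

Root a spanning tree at the given agent, and process the other agents with parents before children. For each one, repeat $L'$ times an activation in which it updates from its parent.

Let $\Delta$ be the largest distance from a processed agent to the root's initial vector. Initially $\Delta=0$. One stage replaces $\Delta$ by at most
$$3\Delta+O\big((\sqrt3/2)^{L'}\big)+O(L'\tau).$$
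This bound includes processed agents that also update during a broadcast. There are $N-1$ stages, so it suffices to take $L'$ large and then $\tau$ small. □

Consequently $x^\star$ is good. Moreover, when checking that a vector is good, we may assume that its approximation is held by an agent of our choice.

**Lemma 5 (Moving in an orthant).** *Let $|S|=k$, let $O$ be an open orthant of $\mathbb R^S$, and put $\mu=\|x^\star_{S^c}\|$. For $x\in O$, let $\mathcal C(x)$ be the convex cone generated by the vectors $\bar g_v(x)_S$. Interiors are taken in $\mathbb R^S$.*

*(a) Suppose that $x,x'\in O$ and that $x'-x\in\operatorname{int}\mathcal C(x'')$ for every $x''\in[x,x']$. If $x'$ is good, then so is $x$.*

*(b) Let $x\in O$ with $x\neq x^\star$. If $p\in\mathbb R^S$ satisfies $\|p-x^\star_S\|\le\mu/(4\sqrt m)$, then $p-x\in\operatorname{int}\mathcal C(x)$.*

*Proof.* (a) Consider a trajectory of $\dot x=\bar g_v(x)_S$ that stays in $O$ during a compact time interval. Near it, and for small $\tau$, thresholding retains $S$. Local steps of agent $v$ are then an Euler scheme for this equation, with a perturbation that vanishes as $y\to Ax^\star$. By Lemma 4, if the endpoint is good, so is the starting point.

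At each point of the segment, the generators span $\mathbb R^S$, and $x'-x$ is a strictly positive combination of them. The coefficients can be chosen continuously near that point. A partition of unity gives continuous $c_v(t)\ge0$ such that the segment solves
$$\dot x=\sum_vc_v(t)\,\bar g_v(x)_S .$$
On each time interval $[t,t+\Delta t]$, follow the $N$ fields in turn for durations $c_v(t)\Delta t$. As $\Delta t\to0$, these curves converge uniformly to the segment. One of them therefore stays in $O$ and ends in the open set of good vectors. Apply the previous paragraph to its pieces in reverse order.

(b) Rescale so that $u=x^\star-x$ is a unit vector. If the claim fails, there is a nonzero $q\in\mathbb R^S$ with $\langle q,p-x\rangle\ge0$ and $\langle q,\bar g_v(x)\rangle\le0$ for all $v$.

Let $q^\perp=q-\langle q,u\rangle u$. Since $q$ is supported on $S$, we have $\|q^\perp\|\ge\mu\|q\|$. Hence
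$$\langle q,u\rangle\ge-\frac{\mu\|q\|}{4\sqrt m}\ge-\frac{\|q^\perp\|}{4\sqrt m}.$$
If $q^\perp\ne0$, (H1) gives an agent with
$$\langle q,\bar g_v(x)\rangle\ge\|A_vu\|^2\Big(\langle q,u\rangle+\frac{\|q^\perp\|}{2\sqrt m}\Big)>0 .$$
If $q^\perp=0$, then $q$ is a positive multiple of $u$. Some agent has $A_vu\ne0$ by (H2), and again $\langle q,\bar g_v(x)\rangle>0$. Both cases are contradictions. □

**Lemma 6 (Filling vacant positions).** *Let $p$ have support $T$ with $|T|<k$, and suppose that $h=\bar g_v(p)$ has no zero entry. There are $s,\eta>0$ and a compact set $Q$ of vectors with exactly $k$ nonzero entries such that the following hold whenever $\tau\le\eta$ and $\|y-Ax^\star\|\le\eta$.*

*(a) From any $x\in\Sigma_k$ within $\eta$ of $p$, performing $\lceil s/\tau\rceil$ local steps of agent $v$ leads into $Q$. Vectors in $Q$ have the signs of $p$ on $T$, and the signs of $h$ on the rest of their support.*

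*(b) Suppose also that $|T|=k-1$, that $x_jh_j<0$ for some $j\notin T$, and that $|h_l|$ has a unique maximizer $i$ over $l\notin T\cup\{j\}$. Then the final support is $T\cup\{i\}$ or $T\cup\{j\}$. It is $T\cup\{i\}$ if $|h_i|>|h_j|$.*

*Proof.* Choose a small sup-norm ball around $p$. For $x$ in this ball, small $\tau$, and $y$ near $Ax^\star$, we can ensure three things:

- thresholding retains $T$, with the signs of $p$;
- each entry of $g_v(x)$ has the sign of the corresponding entry of $h$, and modulus in a fixed interval $[a,b]\subset(0,\infty)$;
- strict inequalities between the moduli of entries of $h$ also hold for $g_v(x)$.

A step increases the sup-norm distance from $p$ by at most $\tau b$. The iterates therefore stay in the ball if $s$ and $\eta$ are small. Take also $\eta\le\min\{as/4,\,s/4\}$.

(a) Call $l\notin T$ *aligned* if $x_lh_l\ge0$. An aligned coordinate stays aligned. A nonaligned coordinate loses at least $\tau a$ in modulus at each step until it becomes aligned. So all coordinates outside $T$ are aligned after $\lceil\eta/(\tau a)\rceil$ steps, and at least $s/(2\tau)$ steps remain.

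From then on, $|z_l|\ge|x_l|+\tau a$ for every $l\notin T$. The $(k-|T|)$-th largest modulus outside $T$ thus grows by at least $\tau a$ per step, and ends at or above $as/2$. This defines $Q$.

(b) There is one position available outside $T$. Coordinate $i$ is always aligned, so $|z_i|\ge\tau|g_v(x)_i|$. No coordinate other than $i$ or $j$ can therefore take that position.

Suppose that $|h_i|>|h_j|$, and consider the first step after which $j$ is aligned. Either $j$ is discarded, or $z_j$ is zero or has the sign of $h_j$. In the latter case $|z_j|\le\tau|g_v(x)_j|<|z_i|$. In both cases $i$ takes the position. It keeps it afterward, since its modulus exceeds that of every possible entrant. □

**Proposition 2.** *Every $x\in\Sigma_k$ is good.*

*Proof.* First let $x$ have exactly $k$ nonzero entries, with support $S$ and orthant $O$. Call a coordinate $l$ *missing* if $x_l=0\ne x_l^\star$, and *reversed* if $x_lx_l^\star<0$. We use induction on
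$$\Psi(x)=\#\{\text{missing coordinates}\}+2\,\#\{\text{reversed coordinates}\}.$$

*1) Suppose that $\Psi(x)=0$.* If $x\ne x^\star$, the segment from $x$ to $x^\star$ lies in $O$ except possibly at its endpoint. It enters the open set of good vectors. Lemma 5, with $p=x^\star$, shows that $x$ is good.

*2) Suppose that some coordinate is reversed.* Assume first that the ratios $x_l/x_l^\star$ of the reversed coordinates are distinct. Follow the segment from $x$ toward $x_S^\star$ until it first meets the boundary of $O$, at a point $p$. Exactly one coordinate $j$ vanishes there, and it is a reversed one.

Apply (H2) with $T=S\setminus\{j\}$ and with $u$ the normalization of $x^\star-p$. For the resulting agent, $h=\bar g_v(p)$ satisfies $h_jx_j<0$ and $h_ix_i^\star\ge0$, where $i$ is the maximizer in (H2).

Take a point $x'$ of the segment just before $p$. By Lemma 6, local steps carry a neighborhood of $x'$ into a compact set on which $j$ is no longer reversed and no new coordinate is reversed. On this set $\Psi$ is smaller, so its points are good by induction. Hence $x'$ is good, and Lemma 5 shows that $x$ is good.

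Now suppose that some ratios coincide. The condition that a direction lies in $\operatorname{int}\mathcal C(x)$ is open in both the point and the direction. By Lemma 5(b), there is thus an open set of directions along which short segments from $x$ satisfy the hypothesis of Lemma 5(a). One of them ends at a point of $O$ with distinct ratios, which is good. So $x$ is good.

*3) Suppose that no coordinate is reversed and that $i$ is missing.* Since $|S|=k$, there is $j\in S$ with $x_j^\star=0$. Let $T=S\setminus\{j\}$ and $\mu=\|x^\star_{S^c}\|>0$.

Apply (H3) to $u=x^\star_{S^c}/\mu$, prescribing the signs of $x$ on $S$ and the sign of $x_i^\star$ at $i$. With the resulting $v$ and $d$, put
$$p=x_S^\star+\mu d .$$
Then $p$ has support $T$ and has the signs of $x$ there. The segment from $x$ to $p$ lies in $O$ except at $p$, and $\|p-x_S^\star\|\le\mu/(4\sqrt m)$.

Moreover, $h=\bar g_v(p)=\mu A_v^TA_v(u-d)$. Its unique entry of largest modulus is $h_i$, and it satisfies $h_ix_i^\star>0$ and $h_jx_j<0$.

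Take $x'$ on the segment just before $p$. By Lemma 6(b), local steps carry a neighborhood of $x'$ into a compact set on which $j$ has been replaced by $i$, with the correct sign. There $\Psi$ is smaller. So $x'$ is good, and Lemma 5 shows that $x$ is good. This completes the induction.

Finally, let $x\ne x^\star$ have fewer than $k$ nonzero entries. By (H2), some $\bar g_v(x)$ has no zero entry. Lemma 6(a) carries a neighborhood of $x$ into a compact set of vectors with exactly $k$ nonzero entries. These are all good, and hence so is $x$. □

The next step removes all dependence on the signal.

**Proposition 3.** *For every $\epsilon>0$, there are $\tau_0,\delta_0,K>0$ with the following property. Let $\tau\le\tau_0$, $x^\star\in\Sigma_k$, $X(0)\in\Sigma_k^N$, and $\Lambda>0$. If $e(0)\le\Lambda$ and $\|\xi\|\le\delta_0\Lambda$, then a word of length at most $K/\tau$ reduces the error to at most $\epsilon\Lambda$.*

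*Proof.* The dynamics are homogeneous in $(X,y)$, so we may take $\Lambda=1$. We will choose $\delta_0\le1$. By Proposition 1(b), every vector $z$ in (1) is within $c=2C_*$ of $x^\star$.

Let $\tilde x$ be obtained by clipping the entries of $x^\star$ to $[-B,B]$, where $B=2c+1$. Translate all estimates by $\tilde x-x^\star$, and replace $y$ by $A\tilde x+\xi$. The initial supports and the gradients are unchanged.

Entries of $z$ with modulus above $c$ lie in $\operatorname{supp}x^\star$, so all of them are retained. The translation changes only such entries, and leaves their moduli above $c$. The selected sets are therefore the same before and after translation. By induction, the errors are the same along every word. We may thus assume that $\|x^\star\|_\infty\le B$.

The pair $(x^\star,x_1(0))$ now ranges over a compact subset of $\Sigma_k\times\Sigma_k$. At each such pair, apply Proposition 2 with accuracy $\epsilon/2$. Definition 2 allows small perturbations of both the estimate and $y$. Its conclusion therefore holds, with accuracy $\epsilon$, for all nearby pairs and all sufficiently small noise. A finite subcover gives $\tau_0$, $\delta_0$, and $K$. □

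### Proof of Theorem 2

By Lemma 3, we may assume (H1)–(H3). Apply Proposition 3 with $\epsilon=1/(4C_*)$. There are finitely many graphs on $N$ agents, so its constants can be chosen independently of the graph.

Put $\ell=\lceil K/\tau\rceil$. Let $q>0$ be the $\ell$-th power of the smallest activation probability. Define
$$C'=\max\{1/\delta_0,\,4C_*\},\qquad D_t=C_*\min_{s\le t}\big(e(s)+\|\xi\|\big).$$
The sequence $D_t$ is nonincreasing. Proposition 1(b) gives $\sup_{s\ge t}e(s)\le D_t$.

Suppose that $D_t>C'\|\xi\|$, and apply Proposition 3 at time $t$ with $\Lambda=D_t$. Conditionally on the past, the word that it provides occurs next with probability at least $q$. In that event,
$$D_{t+\ell}\le C_*\big(\epsilon D_t+\|\xi\|\big)\le D_t/2 .$$
Hence $V_t=(D_t-C'\|\xi\|)_+$ is nonincreasing and satisfies
$$\mathbb E V_{t+\ell}\le(1-q/2)\,\mathbb EV_t,\qquad V_0\le C_*e(0).$$
This gives (4) with $C=C'$ and $\lambda=(1-q/2)^{1/\ell}$. □
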